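# Optimal Regret for Decentralized Bandit Learning in Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-sided markets in which $N$ players learn their preferences over $K\ge N$ arms from noisy rewards. For general markets with preference gap $\Delta$, the best known bounds on the player-optimal stable regret are $O(K\log T/\Delta^2)$ and $O(N^2\log T/\Delta^2+K\log T/\Delta)$, while the asymptotic lower bound is $\Omega(N\log T/\Delta^2+K\log T/\Delta)$. We close this gap. Our algorithm attains the lower bound up to an absolute constant and an additive term that is bounded in $T$. At every finite horizon it is within a factor $O(\log\log(1/\Delta))$ of this rate. The players neither communicate nor observe one another. Each player uses confidence bounds to bracket the value of her unknown stable partner, and the width of the bracket tells her how far ahead she can afford to explore.

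## 1 Introduction

Participants in a matching market rarely know their preferences when they enter it. An employer on a labor platform learns the value of a worker by hiring that worker, and an advertiser learns the value of a slot by buying it. Such experiments impose costs on others, because a participant who tries out a partner may displace someone who depends on that partner.

The model of competing bandits [13] captures this tension. There are $N$ players with unknown preferences and $K$ arms with fixed preferences. The regret of a player is measured against her partner in the player-optimal stable matching, which is the best partner she has in any stable matching. In the applications above, $K$ can be much larger than $N$, so the dependence on both parameters matters.

This dependence has not been determined for general markets. Sankararaman, Basu and Sankararaman [19] proved a lower bound of order $(N/\Delta^2+K/\Delta)\log T$. To our knowledge, it has been matched only under conditions that force the stable matching to be unique. The table summarizes the coefficients of $\log T$, up to constants and to differences in the definition of $\Delta$ discussed in Section 2.

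| Source | Markets | Coefficient of $\log T$ |
|---|---|---|
| Lower bound [19] | serial dictatorship | $N/\Delta^2+K/\Delta$ |
| [20] | serial dictatorship | $N/\Delta^2+K/\Delta$ |
| [10] | $\alpha$-condition, centralized | $N/\Delta^2+K/\Delta$ |
| [9, 22] | general | $K/\Delta^2$ |
| [10] | general | $N^2/\Delta^2+K/\Delta$ |
| **This paper** | general | $N/\Delta^2+K/\Delta$ |

We make three contributions. First, we attain the lower bound in all markets, which determines the optimal worst-case coefficient of $\log T$ up to an absolute constant. Second, our guarantee holds at every horizon with at most a doubly logarithmic loss, and with no loss unless $K/N$ is close to $1/\Delta$. Third, a player needs to see only her own acceptances and rewards. Since the lower bound also holds for a central planner, coordination does not improve the rate.

Section 2 presents the model and an algorithm for a known horizon. Section 3 removes the knowledge of the horizon and obtains the optimal coefficient. Section 4 extends the results to arms with capacities. All proofs are in the appendices.

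### 1.1 Related Works

Our results relate to three lines of research.

*Regret in general markets:* Liu, Mania and Jordan [13] bounded the player-optimal regret when the gap is known. Basu, Sankararaman and Sankararaman [2] obtained nearly logarithmic regret without this knowledge. Zhang, Wang and Fang [22] and Kong and Li [9] reached $O(K\log T/\Delta^2)$. The closest work to ours is that of Kong, Wang and Li [10], who removed $K$ from the $\Delta^{-2}$ term at the price of $N^2$. We follow them in interleaving exploration with deferred acceptance [5]. A survey is given in [12].

*Regret in structured markets:* Sharper or less coordinated algorithms are known for serial dictatorship and related uniqueness conditions [2, 10, 14, 19, 20]. Exact asymptotic regret frontiers for centralized serial dictatorships were studied recently in [21]. Other recent work changes the feedback, for example by allowing interviews [15] or uncertainty on both sides [1]. We keep the standard feedback and place no restriction on the arms' rankings.

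*Tools from multi-armed bandits:* We use successive elimination [4] and confidence bounds for top-$N$ selection [7]. Exploration by independent random choices appears in [17], and deleting an arm after repeated collisions appears in [2]. Square-root schedules with doubly logarithmically many stages are familiar from batched bandits [3, 16]. Section 3 follows the principle of finding a solution at low confidence and verifying it at high confidence [8]. The new ingredient is the rule that decides when a player explores ahead, together with the resulting bound on how much she disturbs the others.

## 2 Player-Optimal Regret in One-to-One Markets

There are $N$ players and $K$ arms, with $K\ge\max\{N,2\}$. Player $i$ has an unknown mean reward $\mu_{ij}\in(0,1]$ for arm $j$, and her means are distinct. Each arm has a strict ranking of the players, which the players do not know.

In each round, every player proposes to one arm or stays idle, and every arm accepts its most preferred proposer. If arm $j$ accepts player $i$, she receives an independent draw from a fixed $1$-subgaussian distribution with mean $\mu_{ij}$. Otherwise she receives $0$. A player knows $N$, $K$ and the round number. She observes only whether she was accepted and her own reward.

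A matching is *stable* if no player and arm prefer each other to their assigned partners, where being unmatched is worst. There is a stable matching $\phi^*$ that every player weakly prefers to all other stable matchings [5], and it matches every player. Write $\mu_i^*=\mu_{i\phi^*(i)}$. Let $\mu_i(t)$ be the mean of the arm that accepts $i$ in round $t$, or $0$ if there is none. The regret of player $i$ is

$$
R_i(T)=\mathbb E\left[\sum_{t=1}^T\big(\mu_i^*-\mu_i(t)\big)^+\right].
$$

The usual definition omits the positive part, so our upper bounds apply to it as well.

**Assumption 1.** *There is $\Delta\in(0,1]$ such that $|\mu_{ij}-\mu_{ij'}|\ge\Delta$ for every player $i$, every arm $j$ with $\mu_{ij}\ge\mu_i^*$, and every $j'\ne j$.*

The players do not know $\Delta$. The assumption allows the arms below the stable partner to be arbitrarily close to one another. It is implied by a gap of $\Delta$ among all arms of each player, or among her best $N+1$ arms, which are the conditions used in several earlier bounds.

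### 2.1 A Special Example: Serial Dictatorship

Both terms of the target rate already appear when all arms share one ranking. Call a policy *consistent* if $R_i(T)=o(T^a)$ for every $a>0$, every player, and every market with unit-variance Gaussian rewards. The following bound is due to [19]. We include a short proof to show that it holds with the gap of Assumption 1.

**Proposition 2.1.** *Let $2\le N\le K$ and $\Delta\le1/8$. There is a market satisfying Assumption 1 on which every consistent policy, even a centralized one, has*

$$
\liminf_{T\to\infty}\frac{\max_iR_i(T)}{\log T}\ \ge\ \max\left\{\frac{N-1}{9\Delta^2},\ \frac{2(K-1)}{9\Delta}\right\}.
$$

The second term is the cost of a player's own experiments. The first is the cost of standing aside while each other player tests her partner.

In a general market, two natural strategies lead to larger bounds. A player could learn her best $N$ arms at the outset. However, nearly $K$ arms may lie just below her $N$-th best arm and far below her stable partner, and testing them costs $K\log T/\Delta^2$. Alternatively, she could learn only her next choice after each rejection. But a player may then hold $N$ different arms in succession and be displaced from each by $N$ explorers, which leads to the bound $N^2\log T/\Delta^2$.

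Our approach lies between the two. A player's $N$-th largest lower confidence bound is at most $\mu_i^*$. Her largest upper confidence bound among the arms still available to her is at least $\mu_i^*$. When these two values are close, every plausible arm is nearly as good as her stable partner, so she can afford to sample them all. When they are far apart, she ranks her $N$ leading arms in one batch. This ranking serves her through many rejections, and she needs another batch only after the bracket has become much narrower.

### 2.2 Our Algorithm and Regret Analysis

We describe the algorithm for one player and omit her index. Fix a horizon $T\ge K$, and put $L=\lceil7\log_2T\rceil$ and $n_\eta=8L/\eta^2$. The player keeps a set $A$ of *alive* arms and an interval $[l_j,u_j]$ for every arm. The *width* of arm $j$ is $u_j-l_j$. An arm removed from $A$ is *deleted* and keeps its last interval.

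> **Algorithm 1: Sample$(B,\eta)$**
>
> 1. Let $s=\max\{|B|,2N\}$. In each of the next $4sn_\eta$ rounds, independently choose each arm of $B$ with probability $1/s$ and propose to it. Stay idle with the remaining probability.
> 2. Delete every $j\in B$ that accepted fewer than $n_\eta$ of these proposals.
> 3. For every other $j\in B$, let $x_j$ be the average of its first $n_\eta$ rewards in this call. Set $l_j\leftarrow\max\{l_j,x_j-\eta/2\}$ and $u_j\leftarrow\min\{u_j,x_j+\eta/2\}$.

The main algorithm maintains a fine precision $\varepsilon$ and a coarse precision $g$. It also takes a *hint* $H$, which is any set of at most $N$ arms and may be empty.

> **Algorithm 2: Look-Ahead Deferred Acceptance$(T,H)$**
>
> Start with all arms alive, all intervals equal to $[0,1]$, and $\varepsilon=g=1$. Repeat the following until $T$ rounds have passed, staying idle if $A$ becomes empty.
>
> Let $F$ consist of $N$ arms, alive or not, with the largest $l_j$. Compute
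> $$\theta=\min_{j\in F}l_j,\qquad \beta=\max_{j\in A}l_j,\qquad C=\{j\in A:u_j\ge\beta\},\qquad \kappa=\min\{\varepsilon,\ K\varepsilon^2/N\}.$$
> Then perform the first step that applies.
>
> 1. **Commit.** If $|C|\le1$, propose in every round to an alive arm attaining $\beta$. After $L$ consecutive rejections, delete it.
> 2. **Halve.** If every arm of $C$ has width at most $\varepsilon$, set $\varepsilon\leftarrow\varepsilon/2$ and run Sample$(H\cap A,\varepsilon)$.
> 3. **Coarse.** If $\beta-\theta\le2g^2/\kappa$, run Sample$(\{j\in A:u_j\ge\theta\},\,g/2)$ and set $g\leftarrow g/2$.
> 4. **Fine.** Run Sample$(F\cap A,\varepsilon)$.

To state the guarantee, let $P=\lfloor\log_2(4/\Delta)\rfloor$ and

$$
\lambda=\min\left\{N,\ 1+\log_2\left(1+\frac{P}{1+\big(P-\log_2(K/N)\big)^+}\right)\right\}.
$$

Call the hint of player $i$ *complete* if it contains every arm $j$ with $\mu_{ij}\ge\mu_i^*$. Throughout, $O(\cdot)$ hides only absolute constants.

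**Theorem 1.** *Let Assumption 1 hold, and let all players run Algorithm 2 with horizon $T\ge K$ and arbitrary hints. Then every player $i$ has*

$$
R_i(T)=O\left(\Big(\frac{\lambda N}{\Delta^2}+\frac K\Delta\Big)\log T\right).
$$

*If all hints are complete, the same bound holds with $\lambda$ replaced by $1$.*

We comment on the factor $\lambda$. It always satisfies $\lambda=O\big(\log\log(4+\min\{K/N,1/\Delta\})\big)$. In particular $\lambda N=O(\min\{K,N^2\})$, so the bound is never worse in order than either earlier bound for general markets. If $K\le N/\Delta^{1-c}$ for a fixed $c>0$, then $\lambda\le1+\log_2(1+1/c)$. If $K\ge\lambda N/\Delta$, the term $K/\Delta$ dominates. In both ranges, Theorem 1 already gives the rate of Proposition 2.1.

The main difficulty in the proof is to control the harm that other players cause, since a player changes arms while they sample. Randomization handles this. A call at precision $\eta$ hits a given committed player at most $4n_\eta$ times in expectation, however many arms it tests and however often she moves. It then suffices to count the calls at each precision. We show that $\log(g/\kappa)$ at least halves between consecutive fine steps with the same $\varepsilon$, which gives the factor $\lambda$.

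## 3 Unknown Horizon and the Optimal Rate

Theorem 1 tolerates a wrong hint and benefits from a complete one. A player also obtains a complete hint whenever a run converges, because by then she has deleted every arm that she prefers to her partner. We therefore restart the algorithm on growing horizons and pass the hints forward.

> **Algorithm 3: Restarted Look-Ahead Deferred Acceptance**
>
> Start with $H=\emptyset$. For $e=0,1,2,\dots$:
>
> 1. Run Algorithm 2 afresh with horizon $T_e=K^{2^e}$ and hint $H$.
> 2. Let $H$ consist of the arms deleted in this run and the arm committed to in its last round, if any. If $|H|>N$, set $H=\emptyset$.

**Theorem 2.** *Let Assumption 1 hold, and let all players run Algorithm 3. Then for every player $i$ and every $T\ge2$,*

$$
R_i(T)=O\left(\Big(\frac N{\Delta^2}+\frac K\Delta\Big)\log T+\frac{\lambda N}{\Delta^2}\log\min\Big\{T,\frac K\Delta\Big\}\right).
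$$

The second term is bounded in $T$, and the first term absorbs it once $T\ge(K/\Delta)^\lambda$. Every market satisfies Assumption 1 for some $\Delta$, so Algorithm 3 is consistent. Together with Proposition 2.1, this shows that for $2\le N\le K$ and $\Delta\le1/8$, the best worst-case coefficient of $\log T$ among consistent policies is

$$
\Theta\left(\frac N{\Delta^2}+\frac K\Delta\right).
$$

## 4 Arms with Capacities

Suppose now that arm $j$ has a capacity $c_j\ge1$ and accepts its $c_j$ most preferred proposers. A matching is stable if, whenever a player prefers an arm to her own, that arm is filled with players it prefers to her. A player-optimal stable matching again exists [5, 18]. We keep the condition $K\ge\max\{N,2\}$ and define the regret and the gap as before.

**Corollary 1.** *Theorems 1 and 2 hold for arbitrary capacities, with the algorithms unchanged.*

The players do not need to know the capacities, and the bounds do not depend on them.

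## 5 Conclusion

We determined the order of the logarithmic regret for learning the player-optimal stable matching. In the worst case, general markets are no harder than serial dictatorships, and players who act on their own observations do as well as a central planner up to a constant.

One finite-horizon question remains. When $K/N$ is close to $1/\Delta$ and $T<(K/\Delta)^\lambda$, our bound can exceed $(N/\Delta^2+K/\Delta)\log T$ by the doubly logarithmic factor $\lambda$. We do not know whether this loss is necessary.

## References

[1] A. Athanasopoulos, A.-M. George and C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.

[2] S. Basu, K. A. Sankararaman and A. Sankararaman. Beyond $\log^2(T)$ regret for decentralized bandits in matching markets. *ICML*, 2021.

[3] N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

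[4] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[5] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1), 1962.

[6] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

[7] S. Kalyanakrishnan, A. Tewari, P. Auer and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

[8] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

[9] F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

[10] F. Kong, Z. Wang and S. Li. Improved analysis for bandit learning in matching markets. *NeurIPS*, 2024.

[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

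[12] S. Li, Z. Wang and F. Kong. A survey on bandit learning in matching markets. *IJCAI*, 2025.

[13] L. T. Liu, H. Mania and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

[14] C. Maheshwari, S. Sastry and E. Mazumdar. Decentralized, communication- and coordination-free learning in structured matching markets. *NeurIPS*, 2022.

[15] A. Mirfakhar, X. Wang, M. Xu, H. Beyhaghi and M. Hajiesmaili. Two-sided time-independent regret for matching markets with limited interviews. arXiv:2602.12224, 2026.

[16] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

[17] J. Rosenski, O. Shamir and L. Szlak. Multi-player bandits: a musical chairs approach. *ICML*, 2016.

[18] A. E. Roth and M. Sotomayor. *Two-Sided Matching*. Cambridge University Press, 1990.

[19] A. Sankararaman, S. Basu and K. A. Sankararaman. Dominate or delete: decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.

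[20] Z. Wang and S. Li. Optimal analysis for bandit learning in matching markets with serial dictatorship. *Theoretical Computer Science*, 2024.

[21] L. Xu, G. Ma, P. Weng and Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.

[22] Y. Zhang, S. Wang and Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.

# Appendices

We prove the upper bounds for arbitrary capacities $c_j\ge1$. Sections 2 and 3 are the case $c_j=1$, and Corollary 1 needs no separate argument.

## A Proofs for Section 2

Consider one run of Algorithm 2. In a given round, a player is *sampling* if she is inside a call of Sample, and *committed to $j$* if she is proposing to $j$ in a commit step. Player $i$ is *outranked at $j$* if at least $c_j$ players whom $j$ prefers to $i$ are committed to $j$. These properties are determined by the history before the round.

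We say that a *failure* occurs when one of the following happens.

- **(F1)** A call Sample$(B,\eta)$ of player $i$ computes an average with $|x_j-\mu_{ij}|>\eta/2$.
- **(F2)** A call Sample$(B,\eta)$ of player $i$ ends, and for some $j\in B$ it contained fewer than $n_\eta$ rounds in which $i$ proposed to $j$ and no other sampling player did.
- **(F3)** Some arm receives a proposal from a sampling player in each of $L$ consecutive rounds.

A round is *good* if no failure has occurred before it.

**Lemma A.1.** *The probability of a failure is at most $T^{-2}$.*

**Proof of Lemma A.1.** Fix a player, an arm and a starting round, and condition on the history before that round.

For (F1), draw the successive rewards of this pair in advance. The subgaussian tail bound gives probability at most $2\exp(-n_\eta\eta^2/8)=2e^{-L}$.

A sampling player proposes to a given arm with probability at most $1/(2N)$, independently of the others given the past. Hence each round of the call counts toward (F2) with conditional probability at least $1/(2s)$. The count stochastically dominates a binomial variable with mean $2n_\eta$. By the Chernoff bound, it falls below $n_\eta$ with probability at most $e^{-n_\eta/4}\le e^{-L}$.

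In any round, some sampling player proposes to the given arm with conditional probability at most $1/2$. So (F3) has probability at most $2^{-L}$.

There are $NKT\le T^3$ choices of player, arm and round. The union bound gives $4T^32^{-L}\le4T^{-4}\le T^{-2}$. $\square$

Lemmas A.2–A.5 are deterministic. They concern the state at the start of good rounds and the steps that begin in good rounds.

**Lemma A.2.** *The following hold for every player $i$.*

*(a) Her intervals contain her means. Her best alive arm belongs to $C$, and she commits only to her best alive arm.*

*(b) She deletes an arm only after being outranked at it. Once outranked at an arm, she remains so.*

*(c) The arm $\phi^*(i)$ is alive, and she has deleted at most $N-1$ arms.*

*(d) $\theta\le\beta$ and $\theta\le\mu_i^*$.*

**Proof of Lemma A.2.** (a) The intervals are valid because (F1) has not occurred. Therefore $C$ contains both the best alive arm and every alive arm attaining $\beta$. If $|C|\le1$, these coincide.

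(b) Suppose $i$ deletes $j$. Since (F2) and (F3) have not occurred, $j$ rejected her in a round in which all its other proposers were committed. She was outranked in that round.

Among all players who have so far committed to $j$, consider the $c_j$ most preferred by $j$. None of them has ever been outranked at $j$. So none has deleted $j$, and all are still committed to it. If $i$ was ever outranked at $j$, then $j$ prefers all of these players to $i$, and she is still outranked.

(c) We use induction on time. Suppose $i$ deletes $j$. By (b), $c_j$ players whom $j$ prefers to $i$ committed to $j$ earlier. By (a) and the induction hypothesis, each such player $k$ has $\mu_{kj}\ge\mu_k^*$.

If $\phi^*$ assigns all of them to $j$, they fill $j$. Otherwise one of them strictly prefers $j$ to her partner, and stability implies that $\phi^*$ fills $j$ with players preferred to her. In both cases $\phi^*$ fills $j$ with players other than $i$. Thus $j\ne\phi^*(i)$, and there are at most $N-1$ such arms.

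(d) By (c), some arm of $F$ is alive, so $\beta\ge\theta$. By stability, every arm that $i$ prefers to $\phi^*(i)$ is assigned to another player, so there are at most $N-1$ of them. Hence some arm of $F$ has mean at most $\mu_i^*$, and $\theta\le\mu_i^*$. $\square$

In the next three lemmas we fix a player and omit her index. Note that each $l_j$, and hence $\theta$, is nondecreasing in time, while each $u_j$ is nonincreasing.

**Lemma A.3.** *At the start of every step, the following hold.*

*(a) Every alive arm with $u_j\ge\theta$ has width at most $g$. Every alive arm of $H$ has width at most $\varepsilon$.*

*(b) Every alive arm with $l_j\le\theta$ has $u_j\le\theta+g$. All later values of $\theta$ are at most the current value of $\theta+g$.*

*(c) $\varepsilon\ge\Delta/4$. If the step is coarse or fine, then $g\ge2\varepsilon$.*

**Proof of Lemma A.3.** (a) Both claims hold initially, and both sets of arms can only shrink. Whenever $g$ or $\varepsilon$ is halved, each arm of the corresponding set is deleted or sampled at the new precision.

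(b) The first claim is immediate if $u_j<\theta$, and follows from (a) otherwise. At least $K-N+1$ arms have $l_j\le\theta$. Those that are deleted keep their lower bounds, and those that are alive have means at most $\theta+g$. So none of their lower bounds will exceed $\theta+g$, and neither will the $N$-th largest lower bound.

(c) Consider a halving step. Let $j$ be the best alive arm, so that $j\in C$ and $\mu_j\ge\mu^*$ by Lemma A.2. Since $|C|\ge2$, there is another arm $j'\in C$. Both have width at most $\varepsilon$, so

$$
\beta-\varepsilon\le\mu_{j'}<\mu_j\le\beta+\varepsilon.
$$

Assumption 1 gives $\Delta\le2\varepsilon$. The new value of $\varepsilon$ is therefore at least $\Delta/4$.

In a coarse or fine step, some arm $j\in C$ has width greater than $\varepsilon$. It satisfies $u_j\ge\beta\ge\theta$, so its width is at most $g$. Thus $g>\varepsilon$, and both are powers of two. $\square$

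The next lemma is the core of the analysis.

**Lemma A.4.** *The sum of $n_\eta$ over all calls Sample$(B,\eta)$ of the player is at most $M:=600\lambda L/\Delta^2$. If her hint is complete, the same holds with $\lambda$ replaced by $1$.*

**Proof of Lemma A.4.** By Lemma A.3(c), every call has precision $2^{-p}$ for some $1\le p\le P$. Each precision is used by at most one halving step and at most one coarse step. Let $f_p$ be the number of fine steps with $\varepsilon=2^{-p}$. They all have the same $\kappa$, and

$$
b_p:=\log_2(\varepsilon/\kappa)=\big(p-\log_2(K/N)\big)^+.
$$

Since $\kappa\le\varepsilon\le g/2$, each of them satisfies

$$
\beta-\theta>2g^2/\kappa\ge4g. \tag{A.1}
$$

Consider two consecutive fine steps with this $\varepsilon$, and mark the quantities of the second with primes. After the first, every alive arm of $F$ has width at most $\varepsilon$. By Lemma A.3(b), every alive arm outside $F$ has $u_j\le\theta+g$. At the second, some alive arm has width greater than $\varepsilon$ and upper bound at least $\beta'$. This arm lies outside $F$, so

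$$
\beta'\le\theta+g. \tag{A.2}
$$

We derive three bounds on $f_p$ from these inequalities.

First, (A.1) for the second step and (A.2) give $2(g')^2/\kappa<\beta'-\theta'\le g$. Hence

$$
\log_2(g'/\kappa)<\tfrac12\log_2(g/\kappa).
$$

At the first fine step with this $\varepsilon$, the bound $\beta-\theta\le1$ similarly gives $\log_2(g/\kappa)<\frac12\log_2(1/\kappa)=\frac12(p+b_p)$. At every fine step, $g\ge2\varepsilon$ gives $\log_2(g/\kappa)\ge1+b_p$. So if $f_p\ge1$, then $2^{f_p}<(p+b_p)/(1+b_p)$. In all cases,

$$
f_p\le\psi(p):=\log_2\Big(1+\frac p{1+b_p}\Big).
$$

Second, (A.1) and (A.2) give $\beta'<\beta$. An arm attaining $\beta$ was therefore deleted between the starts of the two steps. By Lemma A.2(c), $f_p\le N$.

Third, suppose the hint is complete. At the first of the two steps, choose $j\in C$ with width greater than $\varepsilon$. By Lemma A.3(a), $j\notin H$ and its width is at most $g$. Hence

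$$
\mu^*>\mu_j\ge\beta-g>\theta+3g.
$$

The stable partner belongs to $H$ and stays alive, so $\beta'\ge\mu^*-\varepsilon>\theta+2g$. This contradicts (A.2). Thus $f_p\le1$ when the hint is complete.

It remains to sum over $p$. Put $d=P-p$. Then $1+b_P\le1+b_p+d\le(1+b_p)(1+d)$, which gives $\psi(p)\le\psi(P)+\log_2(1+d)\le\psi(P)+d$. Together with $f_p\le N$, this yields $f_p\le\lambda+d$. For a complete hint, the same inequality holds with $\lambda$ replaced by $1$. Since $4^P\le16/\Delta^2$, the sum in the lemma is at most

$$
8L\cdot4^P\sum_{d\ge0}4^{-d}(2+\lambda+d)\ \le\ \frac{128L}{\Delta^2}\cdot\frac{40\lambda}9\ \le\ M.\qquad\square
$$

**Lemma A.5.** *Summing over the coarse steps of the player, with $B$ the set sampled in each,*

$$
Q:=\sum_{\text{coarse steps}}n_{g/2}\sum_{j\in B}(\mu^*-\mu_j)^+=O\left(\Big(\frac N{\Delta^2}+\frac K\Delta\Big)L\right).
$$

**Proof of Lemma A.5.** If there is no coarse step, then $Q=0$. Otherwise, mark the quantities at the start of the last one with the subscript $0$. The stable partner is alive and has upper bound at least $\mu^*\ge\theta_0$, so its width is at most $g_0$. By the condition for a coarse step,

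$$
\mu^*\le\beta_0+g_0\le\theta_0+2g_0^2/\kappa_0+g_0.
$$

Now take any coarse step, with values $\theta$ and $g\ge g_0$. Lemma A.3 gives $\theta_0\le\theta+g$, and $\mu_j\ge\theta-g$ for every $j\in B$. Hence

$$
\mu^*-\mu_j\le2g_0^2/\kappa_0+3g.
$$

The values of $g$ in different coarse steps are distinct powers of two, and $g_0\ge2\kappa_0$. Therefore

$$
Q\le32KL\sum_g\Big(\frac{2g_0^2}{\kappa_0g^2}+\frac3g\Big)\le32KL\Big(\frac8{3\kappa_0}+\frac6{g_0}\Big)\le\frac{182KL}{\kappa_0}.
$$

Finally, $K/\kappa_0=\max\{K/\varepsilon_0,\,N/\varepsilon_0^2\}$ and $\varepsilon_0\ge\Delta/4$. $\square$

**Proof of Theorem 1.** Fix player $i$. By Lemma A.1, the rounds that are not good contribute at most $T\cdot T^{-2}\le1$ to her regret. Whether a round is good is determined by the preceding history. It therefore suffices to bound, along every history, the sum over good rounds of her conditional expected regret. We distinguish three kinds of rounds.

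*Rounds in which she is sampling.* In a call Sample$(B,\eta)$, she is idle with probability $(s-|B|)/s\le2N/s$. The other players propose to at most $N-1$ arms, independently of her choice. So she is rejected with probability at most $N/s$. The call lasts at most $4sn_\eta$ rounds and contributes at most

$$
4n_\eta\Big(3N+\sum_{j\in B}(\mu_i^*-\mu_{ij})^+\Big).
$$

In halving and fine steps $|B|\le N$, so the inner sum is at most $N$. By Lemmas A.4 and A.5, all her calls together contribute at most $16NM+4Q$.

*Rounds in which she is committed to an arm and outranked at it.* Call her *blocked* in such a round. By Lemma A.2(b), she stays blocked until she deletes the arm, which takes at most $L$ rounds. By Lemma A.2(c), she commits to at most $N$ arms. So she is blocked in at most $NL$ rounds.

*Other rounds in which she is committed.* By Lemma A.2(a) and (c), her arm has mean at least $\mu_i^*$. She incurs regret only if she is rejected, and this requires a sampling player to propose to her arm. A player in a call with parameter $s$ does so with conditional probability at most $1/s$. Each call of another player therefore contributes at most $4n_\eta$. By Lemma A.4, the total is at most $4NM$.

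Adding the contributions gives

$$
R_i(T)\le20NM+4Q+NL+1.
$$

Both claims follow from the two values of $M$ in Lemma A.4. $\square$

**Proof of Proposition 2.1.** We use the change of measure of Lai and Robbins [6]. Let every arm rank the players in the order $1,2,\dots,N$, and let rewards be Gaussian with unit variance. Choose the means as follows.

- Every player $i$ has $\mu_{ii}=3/4$.
- Each player $i<N$ has $\mu_{iN}=3/4-\Delta$, and her remaining means are distinct points of $[3/4-2\Delta,\,3/4-\Delta)$.
- The remaining means of player $N$ are distinct points of $(0,1/4]$.

Then $\phi^*(i)=i$, and Assumption 1 holds.

Fix $i<N$ and $j>i$. Let $Z_{ij}$ be the number of rounds up to $T$ in which $j$ accepts $i$. Form a second market, marked with primes, by raising $\mu_{ij}$ to $3/4+\Delta$. In it, players $1,\dots,i-1$ keep their arms and the stable partner of $i$ is $j$. Hence

$$
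\mathbb P(Z_{ij}>T/2)+\mathbb P'(Z_{ij}\le T/2)\le\frac{2\big(R_i(T)+R_i'(T)\big)}{\Delta T},
$$

and the right side is $o(T^{a-1})$ for every $a>0$ by consistency.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$ for every event $E$ [11, Theorem 14.2]. The two markets differ in one mean, by at most $3\Delta$. The chain rule therefore gives $\mathrm{KL}(\mathbb P,\mathbb P')\le\frac92\Delta^2\,\mathbb E[Z_{ij}]$. It follows that

$$
\liminf_{T\to\infty}\frac{\mathbb E[Z_{ij}]}{\log T}\ge\frac2{9\Delta^2}.
$$

Player $1$ loses at least $\Delta$ whenever another arm accepts her, so $R_1(T)\ge\Delta\sum_{j>1}\mathbb E[Z_{1j}]$. Player $N$ loses at least $1/2$ whenever arm $N$ accepts another player, so $R_N(T)\ge\frac12\sum_{i<N}\mathbb E[Z_{iN}]$. These give the two terms of the proposition.

Every regret used here belongs to a player whose stable partner is her best arm. The bound therefore also holds for the regret without the positive part. $\square$

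## B Proofs for Section 3

**Lemma B.1.** *Consider a run of Algorithm 2 with arbitrary hints and $T>8NKM+N^2L$. If no failure occurs, every player $i$ is committed to $\phi^*(i)$ in the last round, and the hints that Algorithm 3 forms from this run are complete.*

**Proof of Lemma B.1.** Every call has $s\le2K$, so each player samples in at most $8KM$ rounds by Lemma A.4. As shown in the proof of Theorem 1, each player is blocked in at most $NL$ rounds. Hence there is a round in which nobody is sampling or blocked. In that round all players are committed and accepted, and the same proposals are repeated until the run ends. Let $\phi$ be the resulting matching.

By Lemma A.2(a), $\phi(i)$ is the best alive arm of player $i$. If she prefers $j$ to $\phi(i)$, she has deleted $j$. By Lemma A.2(b), $\phi$ then fills $j$ with players preferred to her. So $\phi$ is stable.

By Lemma A.2(c), every player weakly prefers $\phi$ to $\phi^*$. Since $\phi^*$ is player-optimal, $\phi=\phi^*$. The new hint of player $i$ consists of $\phi^*(i)$ and at most $N-1$ deleted arms, which include all arms that she prefers to $\phi^*(i)$. It is therefore complete. $\square$

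**Proof of Theorem 2.** If $T\le K$, then $R_i(T)\le K$ and there is nothing to prove. Otherwise, let $E$ be the last epoch that starts by round $T$. Then $E\ge1$ and $T_E=T_{E-1}^2\le T^2$. Regret is nonnegative in every round, so we may bound $R_i(T)$ by the regret of the full epochs $0,\dots,E$. Since $\log T_e$ doubles in each epoch, $\sum_{e\le E}\log T_e\le4\log T$.

Since $\lambda\le N\le K$, the threshold of Lemma B.1 in epoch $e$ is $O(K^3\log T_e/\Delta^2)$. As $K/\Delta\ge2$, there is an absolute constant $c\ge1$ such that $T_e$ exceeds this threshold whenever $T_e\ge(K/\Delta)^c$. Let $e_0$ be the first epoch with $T_{e_0}\ge(K/\Delta)^c$. Then $T_{e_0}\le(K/\Delta)^{2c}$.

For $e\le\min\{e_0,E\}$, apply the first claim of Theorem 1 conditionally on the hints. These epochs contribute

$$
O\left(\Big(\frac{\lambda N}{\Delta^2}+\frac K\Delta\Big)\log\min\Big\{T,\frac K\Delta\Big\}\right).
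$$

For $e_0<e\le E$, Lemmas A.1 and B.1 show that all hints are complete, except with probability at most $T_{e-1}^{-2}=1/T_e$. The exceptional event contributes at most $1$ to the regret of the epoch. On its complement, the second claim of Theorem 1 applies. These epochs therefore contribute

$$
\sum_{e_0<e\le E}O\left(1+\Big(\frac N{\Delta^2}+\frac K\Delta\Big)\log T_e\right)=O\left(\Big(\frac N{\Delta^2}+\frac K\Delta\Big)\log T\right).
$$

Adding the two bounds proves the theorem. $\square$
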